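# A Short Convergence Proof for the VAPP Method in Nonlinear Convex Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variant Auxiliary Problem Principle (VAPP) of Zhao and Zhu is a first-order primal-dual method for convex programs with nonlinear cone constraints. Their main result is that its iterates converge to a saddle point, with an ergodic rate $O(1/t)$ for feasibility and for primal and dual suboptimality. We give a short, self-contained proof with the same step sizes and the same or smaller constants. The proof uses the inequality $\|\Pi(x+y)\|\le\|\Pi(x)+y\|$ for the projection $\Pi$ onto a convex cone, which reduces the analysis of both multiplier updates to the expansion of one square. The resulting one-step estimate also yields the $O(1/t^2)$ rate for strongly convex objectives and global linear convergence under an error bound.

## 1 Introduction

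This paper concerns the Nonlinear Convex Cone Programming (NCCP) problem

$$
\text{(P):}\qquad \min_{u\in\mathbf U}\ F(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)=\Omega(u)+\Phi(u)\in-\mathbf C. \tag{1}
$$

Here $\mathbf U\subset\mathbf R^n$ is closed and convex, and $\mathbf C\subset\mathbf R^m$ is a nonempty closed convex cone. The terms $G$ and $\Omega$ are smooth, while $J$ and $\Phi$ need not be. We write $\mathbf C^*=\{p:\langle p,x\rangle\ge0\ \ \forall x\in\mathbf C\}$ for the dual cone and $\Pi$ for the Euclidean projection onto $\mathbf C^*$.

### 1.1 Previous work on VAPP and motivation

Cohen and Zhu [5] linearized the augmented Lagrangian to obtain subproblems that can be solved in parallel. Zhao and Zhu [12] developed this idea into VAPP. They established convergence and the $O(1/t)$ rate (Theorems 1–3 of [12]), an accelerated rate under strong convexity (Theorems 4–5), and a linear rate under an error bound (Theorem 6).

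Each iteration projects twice onto $\mathbf C^*$, once to predict the multiplier and once to correct it. The descent lemma of [12] treats $\mathbf C^*$ as an arbitrary convex set. It combines a variational inequality for each projection and absorbs the cross term by Young's inequality. For a cone, a comparison of two lengths can replace this calculation. The same comparison shortens the analysis of the augmented Lagrangian.

### 1.2 Related work

Three lines of work are close to ours.

The first is the analysis of predictor-corrector methods, as in Chen and Teboulle [4] and Nemirovski [8]. The two-projection calculation of [12] is of this type, and it is used again in [13]. For linear equality constraints the projections disappear, and the method of [4] is a linearized augmented Lagrangian method (Ma [6]).

The second works with the augmented Lagrangian directly. Zhu, Chen, Zhang and Wen [14] treat affine cone constraints. The closest analysis is that of Xu [10], for smooth scalar inequalities and a Euclidean proximal term. It combines a Lipschitz estimate for the gradient of the penalty with two multiplier lemmas, and then checks each KKT condition at a cluster point.

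The third is the virtual-queue analysis of Yu and Neely [11]. For a different multiplier update, they bound the squared length of the multiplier from above and its increment from below. Our dual estimate uses the same division.

### 1.3 Contributions and organization of this paper

We reprove Theorems 1–6 of [12], keeping their numbering. The results and the distance functions are due to Zhao and Zhu. The proof is simpler in four places.

- **(i) Multiplier updates.** One squared norm handles both projections. This replaces Proposition 1 and Step 2 of Appendix A$_1$ in [12], and does the work of Lemmas 2.1, 3.1 and 3.2 in [10]. There is no cross term to absorb and no penalty to differentiate.
- **(ii) Convergence.** We pass to the limit in the one-step estimate itself, so no KKT system is needed. In [12] the limit argument is left to [5].
- **(iii) Dual suboptimality.** The bound follows in one line from the gap of the ordinary Lagrangian. It needs neither an approximate saddle point of the augmented Lagrangian nor continuity of the dual function, and its constant is smaller.
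- **(iv) Linear convergence.** We obtain the global rate directly, without first proving a local rate.

The ingredients are classical. The cone inequality is a form of Moreau's decomposition [7], and its square is the descent inequality for $\frac12\operatorname{dist}^2(\cdot,-\mathbf C)$. The primal estimate is the usual three-point argument [3], written with the linearization error as in [2]. Convergence of the whole sequence follows the pattern of Opial [9]. Testing with a multiplier of norm at most $\|p^*\|+1$ is standard [10, 12], as is deriving a little-$o$ rate from weighted summability [1].

Section 2 gives the assumptions and the cone inequality. Section 3 treats the convex and strongly convex cases, and Section 4 treats linear convergence. The Appendix proves Lemma 1 and Theorems 1–3. We do not discuss the variants with truncated multipliers in Section 6 of [12].

## 2 Preliminaries

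### 2.1 Lagrangian, augmented Lagrangian and saddle points

Let $L(u,p)=F(u)+\langle p,\Theta(u)\rangle$. A point $w^*=(u^*,p^*)\in\mathbf U\times\mathbf C^*$ is a saddle point of $L$ exactly when

$$
L(u^*,p)\le L(u,p^*)\qquad\forall (u,p)\in\mathbf U\times\mathbf C^*. \tag{2}
$$

We denote the set of saddle points by $\mathbf S^*$.

**Assumption 1.**

- (H$_1$) $J$ is proper, convex and lower semicontinuous, and $\operatorname{dom}J$ meets $\mathbf U$.
- (H$_2$) $G$ is convex and has a $B_G$-Lipschitz gradient on $\mathbf U$.
- (H$_3$) $\Omega$ and $\Phi$ are $\mathbf C$-convex. Equivalently, $\langle p,\Omega(\cdot)\rangle$ and $\langle p,\Phi(\cdot)\rangle$ are convex on $\mathbf U$ for every $p\in\mathbf C^*$.
- (H$_4$) $\Omega$ is differentiable, and $\langle q^k,\Omega(\cdot)\rangle$ has a $B_\Omega$-Lipschitz gradient on $\mathbf U$ for each multiplier $q^k$ generated by (7) below.
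- (H$_5$) $\Theta$ is $\tau$-Lipschitz on $\mathbf U$.
- (H$_6$) $\mathbf S^*\ne\emptyset$.

These conditions follow from Assumption 1 of [12], which imposes (H$_4$) for all multipliers and adds a constraint qualification. We let $\beta_G\ge0$ be a strong convexity modulus of $G$. Outside Subsection 3.3 one may take $\beta_G=0$.

Let $w^*\in\mathbf S^*$ and $F^*=F(u^*)$. Since $p^*$ maximizes $\langle\cdot,\Theta(u^*)\rangle$ over the cone $\mathbf C^*$, the maximum is $0$. Hence

$$
\Pi(\Theta(u^*))=0,\qquad L(u^*,p)\le F^*\le L(u,p^*)\quad\forall (u,p)\in\mathbf U\times\mathbf C^*. \tag{3}
$$

In particular, $F^*$ is the optimal value of (P).

For $\gamma>0$, the augmented Lagrangian and its dual function are

$$
L_\gamma(u,p)=F(u)+\frac{\|\Pi(p+\gamma\Theta(u))\|^2-\|p\|^2}{2\gamma},\qquad \psi_\gamma(p)=\inf_{u\in\mathbf U}L_\gamma(u,p). \tag{4}
$$

### 2.2 Properties of the projection on a convex cone

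The map $\Pi$ is nonexpansive and positively homogeneous. We need two further facts.

**Proposition 1.** *For $x,y\in\mathbf R^m$ and $p\in\mathbf C^*$,*

$$
\langle p,x\rangle\le\langle p,\Pi(x)\rangle,\quad\text{with equality for }p=\Pi(x), \tag{5}
$$

$$
\|\Pi(x+y)\|\le\|\Pi(x)+y\|. \tag{6}
$$

*Proof.* We have $\langle v-\Pi(x),x-\Pi(x)\rangle\le0$ for all $v\in\mathbf C^*$. The choices $v=\Pi(x)+p$ and $v=0$ give (5). For $r=\Pi(x+y)$, (5) gives $\|r\|^2=\langle r,x+y\rangle\le\langle r,\Pi(x)+y\rangle$, which implies (6). ∎

## 3 The VAPP method for NCCP

### 3.1 The scheme

**Assumption 2.** The core function $K$ is $\beta$-strongly convex on $\mathbf U$, with $\beta>0$, and has a $B$-Lipschitz gradient there.

Put $D(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$. Then $D$ is continuous, and $\frac\beta2\|u-v\|^2\le D(u,v)\le\frac B2\|u-v\|^2$.

Starting from $(u^0,p^0)\in\mathbf U\times\mathbf C^*$, with parameters $\epsilon^k,\rho^k>0$, compute

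$$
\begin{aligned}
q^k&=\Pi\big(p^k+\rho^k\Theta(u^k)\big),\\
u^{k+1}&=\arg\min_{u\in\mathbf U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle q^k,\nabla\Omega(u^k)u+\Phi(u)\rangle+\frac{D(u,u^k)}{\epsilon^k},\\
p^{k+1}&=\Pi\big(p^k+\rho^k\Theta(u^{k+1})\big).
\end{aligned} \tag{7}
$$

The subproblem has a unique solution, because its objective is proper, lower semicontinuous and strongly convex. We write $w^k=(u^k,p^k)$ and $w=(u,p)$.

**VAPP** is the scheme (7) with

$$
\rho^k=\gamma,\qquad 0<\underline\epsilon\le\epsilon^{k+1}\le\epsilon^k\le\overline\epsilon<\frac{\beta}{B_G+B_\Omega+\gamma\tau^2}. \tag{8}
$$

### 3.2 Convergence and convergence rate for convex problem (P)

Define

$$
\begin{aligned}
E_k(w)&=\frac{D(u,u^k)-D(u,u^{k+1})}{\epsilon^k}+\frac{\|p-p^k\|^2-\|p-p^{k+1}\|^2}{2\rho^k},\\
R_k&=\frac12\Big(\frac{\beta}{\epsilon^k}-B_G-B_\Omega-\rho^k\tau^2\Big)\|u^{k+1}-u^k\|^2+\frac{\|q^k-p^k\|^2}{2\rho^k},\\
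V_k(w)&=D(u,u^k)+\frac{\epsilon^k}{2\gamma}\|p-p^k\|^2 .
\end{aligned}
$$

**Lemma 1 (One-step estimate).** *Under Assumptions 1 and 2, the scheme (7) satisfies, for all $w\in\mathbf U\times\mathbf C^*$,*

$$
L(u^{k+1},p)-L(u,q^k)+\frac{\beta_G}2\|u-u^k\|^2+R_k\le E_k(w). \tag{9}
$$

*If (8) holds, then $R_k\ge0$, and there is $\sigma>0$, independent of $k$ and $w$, such that*

$$
\epsilon^k\big[L(u^{k+1},p)-L(u,q^k)\big]+\sigma\|w^{k+1}-w^k\|^2\le V_k(w)-V_{k+1}(w). \tag{10}
$$

The proof is in Appendix A$_1$. For the rest of this subsection, Assumptions 1 and 2 and condition (8) are in force.

**Theorem 1 (Convergence of VAPP).** *The sequence $\{w^k\}$ is bounded and converges to a saddle point of $L$.*

The proof is in Appendix A$_2$. When there are several saddle points, the limit depends on $w^0$, and Theorem 1 of [12] is to be read in this sense.

For $t\ge0$, put

$$
\bar u_t=\frac{\sum_{k=0}^t\epsilon^ku^{k+1}}{\sum_{k=0}^t\epsilon^k}\in\mathbf U,\qquad
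\bar p_t=\frac{\sum_{k=0}^t\epsilon^kq^{k}}{\sum_{k=0}^t\epsilon^k}\in\mathbf C^*,\qquad
T=\underline\epsilon\,(t+1).
$$

**Theorem 2 (Bifunction value, feasibility and primal suboptimality).** *Let $w^*\in\mathbf S^*$, $M_0\ge\|p^*\|$ and $d_1=\max_{\|p\|\le M_0+1}V_0(u^*,p)$. Then:*

- *(i)* $L(\bar u_t,p)-L(u,\bar p_t)\le V_0(u,p)/T$ *for all* $(u,p)\in\mathbf U\times\mathbf C^*$;
- *(ii)* $\|\Pi(\Theta(\bar u_t))\|\le d_1/T$;
- *(iii)* $-M_0d_1/T\le F(\bar u_t)-F^*\le d_1/T$.

The proof is in Appendix A$_3$.

By Theorem 1 and (7), the sequences $\{u^k\}$ and $\{q^k\}$ are bounded. Let $\mathfrak B^u$ and $\mathfrak B^p$ be any closed balls about the origin that contain them, respectively, and let $r^p$ be the radius of $\mathfrak B^p$. Put

$$
\mathfrak B=(\mathbf U\cap\mathfrak B^u)\times(\mathbf C^*\cap\mathfrak B^p),\qquad d_2=\max_{w\in\mathfrak B}V_0(w).
$$

**Theorem 3 (Approximate saddle point and dual suboptimality).** *We have $(\bar u_t,\bar p_t)\in\mathfrak B$, and for all $(u,p)\in\mathfrak B$:*

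- *(i)* $L(\bar u_t,p)-L(u,\bar p_t)\le d_2/T$;
- *(ii)* $L_\gamma(\bar u_t,p)-L_\gamma(u,\bar p_t)\le (r^pd_1+d_2)/T+\gamma d_1^2/(2T^2)$.

*Suppose also that $F$ is coercive on $\mathbf U$, which includes the case of bounded $\mathbf U$. Then:*

- *(iii) The functions $L_\gamma(\cdot,p)$, $p\in\mathfrak B^p$, attain their minima over $\mathbf U$ in a common compact set. If $\mathfrak B^u$ is chosen to contain a minimizer of each, then*
$$\psi_\gamma(p^*)\le\psi_\gamma(\bar p_t)+d_2/T .$$

The proof is in Appendix A$_4$. The balls used in [12] meet these requirements. Setting $u=\bar u_t$ or $p=\bar p_t$ in (i) and (ii) yields the two-sided saddle inequalities stated there. The error term for (iii) in [12] is $(2r^pd_1+3d_2)/T+\gamma d_1^2/T^2$.

### 3.3 Convergence rate for strongly convex problem (P)

Let Assumption 1 hold with $\beta_G>0$ and $\tau>0$. **VAPP-S** is the scheme (7) with $K=\frac12\|\cdot\|^2$ and

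$$
\eta=\frac{\beta_G}{2\tau^2},\qquad\rho^k=(k+1)\eta,\qquad\frac1{\epsilon^k}=\rho^k\tau^2+B_G+B_\Omega+\beta_G. \tag{11}
$$

Put $c_0=2+2(B_G+B_\Omega)/\beta_G$ and $\lambda_k=c_0+k$, so that $1/\epsilon^k=\beta_G(\lambda_k+1)/2$. Define

$$
a^k=\lambda_k\Big(\frac1{2\epsilon^k}-\frac{\beta_G}2\Big)=\frac{\beta_G}4\lambda_k(\lambda_k-1),\qquad b^k=\frac{\lambda_k}{2\rho^k},
$$

and let $W_k(w)=a^k\|u-u^k\|^2+b^k\|p-p^k\|^2$. Then $\lambda_k/(2\epsilon^k)=a^{k+1}$ and $b^k\ge b^{k+1}\ge1/(2\eta)$. Also $\lambda_kR_k\ge b^k\|q^k-p^k\|^2$ by (11). Multiplying (9) by $\lambda_k$ therefore gives

$$
\lambda_k\big[L(u^{k+1},p)-L(u,q^k)\big]+\frac{\|q^k-p^k\|^2}{2\eta}\le W_k(w)-W_{k+1}(w). \tag{12}
$$

**Theorem 4 (Convergence of VAPP-S).** *There is $\hat w\in\mathbf S^*$ with $W_k(\hat w)\to0$. In particular, $w^k\to\hat w$.*

*Proof.* Take $w=w^*\in\mathbf S^*$ in (12). By (3) and the strong convexity of $L(\cdot,p^*)$, the bracket is at least $\frac{\beta_G}2\|u^{k+1}-u^*\|^2$. Hence $W_k(w^*)$ is nonincreasing, $\{p^k\}$ is bounded, $q^k-p^k\to0$, and

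$$
\sum_k k\,s_k<\infty,\qquad\text{where } s_k=\|u^k-u^*\|^2+\|u^{k+1}-u^*\|^2 .
$$

Since $\sum 1/k$ diverges, there is a subsequence along which $k^2s_k\to0$ and $p^k$ tends to some $\hat p\in\mathbf C^*$. Along it, $(u^{k+1},q^k)\to\hat w:=(u^*,\hat p)$, and $E_k(w)=O(k\sqrt{s_k}+1/k)\to0$ for each fixed $w$. By (9) and lower semicontinuity, $\hat w$ satisfies (2).

Thus $W_k(\hat w)$ is nonincreasing. It tends to $0$ along the subsequence, because $a^k=O(k^2)$ and $b^k=O(1)$. So it tends to $0$. ∎

**Theorem 5 (Rates of VAPP-S).** *We have $\|u^t-u^*\|^2=o(1/t^2)$. For the averages $\bar u_t,\bar p_t$ with weights $\lambda_k$, all bounds of Theorem 2 hold with $W_0$ in place of $V_0$ and with $T=(t+1)(t+2c_0)/2$.*

*Proof.* The first claim follows from Theorem 4 and $a^t\ge\beta_G(t+1)^2/4$. For the second, use (12) instead of (10) in Appendix A$_3$, and note that $\sum_{k=0}^t\lambda_k=T$. ∎

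## 4 Linear convergence of VAPP under an error bound

We return to (8), under Assumptions 1 and 2. Let $\hat w=\lim w^k$.

**Definition 1 (VAPP-iteration-based error bound, V-IEB [12]).** The sequence $\{w^k\}$ satisfies V-IEB if there are $c,r>0$ such that

$$
\operatorname{dist}(w^{k+1},\mathbf S^*)\le c\,\|w^{k+1}-w^k\| \tag{13}
$$

whenever $\|w^{k+1}-\hat w\|\le r$.

Put $\delta_k=\inf_{w\in\mathbf S^*}V_k(w)$. This is the quantity written $\operatorname{dist}^2_{D,\epsilon^k}(w^k,\mathbf S^*)$ in [12].

**Theorem 6 (Global linear convergence under V-IEB).** *If V-IEB holds, there is $\theta\in(0,1)$ such that $\delta_{k+1}\le\theta\,\delta_k$ for all $k\ge0$.*

*Proof.* Since $w^k\to\hat w$, (13) fails for at most finitely many $k$. It cannot fail when $w^{k+1}=w^k$. In that case $q^k=p^{k+1}$ and $E_k\equiv0$, so $w^{k+1}\in\mathbf S^*$ by (9). After enlarging $c$, we may therefore assume (13) for all $k$.

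For $w\in\mathbf S^*$, the bracket in (10) is nonnegative. Taking the infimum over such $w$ gives $\delta_{k+1}+\sigma\|w^{k+1}-w^k\|^2\le\delta_k$. With $\kappa=\max\{B/2,\overline\epsilon/(2\gamma)\}$, we obtain

$$
\delta_{k+1}\le\kappa\operatorname{dist}^2(w^{k+1},\mathbf S^*)\le\frac{\kappa c^2}{\sigma}(\delta_k-\delta_{k+1}).
$$

Take $\theta=\kappa c^2/(\kappa c^2+\sigma)$. ∎

## 5 Appendix

A test point $u$ with $J(u)=+\infty$ satisfies the claimed inequalities trivially, so test points are taken in $\operatorname{dom}J$.

### A$_1$: Proof of Lemma 1 (One-step estimate)

*Step 1. The primal update.* Let $h=G+\langle q^k,\Omega(\cdot)\rangle$, and let $e(u)=h(u)-h(u^k)-\langle\nabla h(u^k),u-u^k\rangle$ be its linearization error. By (H$_2$)–(H$_4$),

$$
\frac{\beta_G}2\|u-u^k\|^2\le e(u)\le\frac{B_G+B_\Omega}2\|u-u^k\|^2. \tag{14}
$$

The function $\ell=L(\cdot,q^k)-e$ is the sum of $J$, $\langle q^k,\Phi(\cdot)\rangle$ and an affine function, so it is convex. The point $u^{k+1}$ minimizes $\ell+D(\cdot,u^k)/\epsilon^k$ over $\mathbf U$. Its first-order optimality condition reads

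$$
\begin{aligned}
\epsilon^k\big[\ell(u^{k+1})-\ell(u)\big]&\le\langle\nabla K(u^{k+1})-\nabla K(u^k),u-u^{k+1}\rangle\\
&=D(u,u^k)-D(u,u^{k+1})-D(u^{k+1},u^k).
\end{aligned} \tag{15}
$$

*Step 2. The two dual updates.* Put $x=p^k+\rho^k\Theta(u^k)$ and $y=\rho^k\big(\Theta(u^{k+1})-\Theta(u^k)\big)$. Then $q^k=\Pi(x)$ and $p^{k+1}=\Pi(x+y)$. By Proposition 1,

$$
\begin{aligned}
\|p-p^{k+1}\|^2&\le\|p\|^2-2\langle p,x+y\rangle+\|q^k+y\|^2\\
&=\|p\|^2-\|q^k\|^2+2\langle q^k-p,x+y\rangle+\|y\|^2\\
&=\|p-p^k\|^2-\|q^k-p^k\|^2+2\rho^k\langle q^k-p,\Theta(u^{k+1})\rangle+\|y\|^2 .
\end{aligned} \tag{16}
$$

The second line uses $\langle q^k,x\rangle=\|q^k\|^2$, and the third uses $x+y=p^k+\rho^k\Theta(u^{k+1})$.

*Step 3. Adding the estimates.* We have

$$
L(u^{k+1},p)-L(u,q^k)=\big[e(u^{k+1})-e(u)\big]+\big[\ell(u^{k+1})-\ell(u)\big]+\langle p-q^k,\Theta(u^{k+1})\rangle .
$$

Bound the three terms by (14), (15) and (16), respectively. Since $D(u^{k+1},u^k)\ge\frac\beta2\|u^{k+1}-u^k\|^2$ and $\|y\|\le\rho^k\tau\|u^{k+1}-u^k\|$, this gives (9).

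Under (8), both coefficients in $\epsilon^kR_k$ are bounded below by a positive constant. Nonexpansiveness of $\Pi$ gives

$$
\|p^{k+1}-q^k\|\le\gamma\tau\|u^{k+1}-u^k\|. \tag{17}
$$

By the triangle inequality, $\epsilon^kR_k\ge\sigma\|w^{k+1}-w^k\|^2$ for some fixed $\sigma>0$. Multiplying (9) by $\epsilon^k$ and using $\epsilon^{k+1}\le\epsilon^k$ gives (10). ∎

### A$_2$: Proof of Theorem 1 (Convergence of VAPP)

For $w^*\in\mathbf S^*$, the bracket in (10) is nonnegative by (2). Hence $V_k(w^*)$ is nonincreasing, $\{w^k\}$ is bounded, and $w^{k+1}-w^k\to0$.

Let $w^k\to\hat w=(\hat u,\hat p)$ along a subsequence. Along it, $(u^{k+1},q^k)\to\hat w$ by (17), and $E_k(w)\to0$ for every $w$ by continuity. Now (9) and lower semicontinuity give $L(\hat u,p)\le L(u,\hat p)$ for all $(u,p)\in\mathbf U\times\mathbf C^*$. That is, $\hat w\in\mathbf S^*$.

Thus $V_k(\hat w)$ is nonincreasing and tends to $0$ along the subsequence. So $V_k(\hat w)\to0$, and $w^k\to\hat w$. ∎

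### A$_3$: Proof of Theorem 2 (Bifunction value, feasibility and primal suboptimality)

Sum (10) over $k=0,\dots,t$. Since $L(\cdot,p)$ is convex, $L(u,\cdot)$ is affine and $\sum_{k=0}^t\epsilon^k\ge T$, Jensen's inequality gives (i). Taking $u=u^*$ and using (3), we get

$$
L(\bar u_t,p)\le F^*+d_1/T\qquad\text{for } p\in\mathbf C^*,\ \|p\|\le M_0+1. \tag{18}
$$

Let $v=\Pi(\Theta(\bar u_t))$. If $v=0$, (ii) is clear. Otherwise take $p=p^*+v/\|v\|$. By (5) and (3),

$$
L(\bar u_t,p)=L(\bar u_t,p^*)+\|v\|\ge F^*+\|v\|,
$$

so (18) gives (ii).

The choice $p=0$ in (18) is the upper bound in (iii). The lower bound follows from (ii), because $F^*\le L(\bar u_t,p^*)\le F(\bar u_t)+M_0\|v\|$ by (3) and (5). ∎

### A$_4$: Proof of Theorem 3 (Approximate saddle point and dual suboptimality)

The averages lie in $\mathfrak B$ by convexity, and (i) is Theorem 2(i) restricted to $\mathfrak B$.

For the other parts, put $z=p+\gamma\Theta(u)$. By (6), $\|\Pi(z)\|\le\|p\|+\gamma\|\Pi(\Theta(u))\|$. If $p\in\mathbf C^*$, then (5) gives $\|\Pi(z)\|^2\ge2\langle p,\Pi(z)\rangle-\|p\|^2\ge2\langle p,z\rangle-\|p\|^2$. Substituting these bounds in (4) yields

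$$
L(u,p)\le L_\gamma(u,p)\le F(u)+\|p\|\,\|\Pi(\Theta(u))\|+\frac\gamma2\|\Pi(\Theta(u))\|^2. \tag{19}
$$

The left inequality holds for $p\in\mathbf C^*$, and the right one for all $p$.

(ii) By (i) with $p=0$ and the left half of (19), $F(\bar u_t)\le L_\gamma(u,\bar p_t)+d_2/T$. Insert this and Theorem 2(ii) into the right half of (19) at $(\bar u_t,p)$.

(iii) For $p\in\mathfrak B^p$, (4) gives $L_\gamma(u,p)\ge F(u)-(r^p)^2/(2\gamma)$, while (3) and (19) give $L_\gamma(u^*,p)\le F^*$. So the lower semicontinuous function $L_\gamma(\cdot,p)$ attains its minimum in the compact set

$$
\{u\in\mathbf U:F(u)\le F^*+(r^p)^2/(2\gamma)\}.
$$

Let $\tilde u\in\mathbf U\cap\mathfrak B^u$ minimize $L_\gamma(\cdot,\bar p_t)$. By Theorem 1 and (17), $q^k$ converges to the multiplier $\hat p$ of a saddle point, so $\hat p\in\mathbf C^*\cap\mathfrak B^p$. Then (3), (i) and (19) give

$$
\psi_\gamma(p^*)\le L_\gamma(u^*,p^*)\le F^*\le L(\bar u_t,\hat p)\le L(\tilde u,\bar p_t)+\frac{d_2}T\le\psi_\gamma(\bar p_t)+\frac{d_2}T .\qquad∎
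$$
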